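# Training Recurrent Neural Networks at the Optimal Rate with Explicit State Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) can be trained from a buffer by treating its hidden states as variables and penalizing, with weight $\lambda$, their disagreement with the recurrence. This is the Fixed Point Propagation (FPP) method of Nath et al. (2020). Its convergence bound deteriorates as $\lambda$ grows, yet the RNN objective is recovered only as $\lambda\to\infty$. We give a variant of FPP whose rate is uniform over all $\lambda$ above an explicit threshold, including $\lambda=\infty$. Suppose the buffer has length $n$, gradients decay over $\tau$ steps, and the initial optimality gap is $\Delta$. For small $\varepsilon$, the algorithm finds an $\varepsilon$-stationary point of the untruncated RNN objective with $O(\sqrt n\,\tau^{7/2}\Delta/\varepsilon^2)$ one-step forward and backward evaluations. This improves on full backpropagation by a factor $\sqrt{n/\tau}$, and the network need not be contractive. We prove a matching lower bound for all randomized algorithms when $n\ge\Delta^2\tau^3$, with no logarithmic gap.

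## 1 Introduction

An RNN summarizes a stream of observations in a state vector, so each prediction depends on the weights through all earlier steps. Backpropagation through time (BPTT) therefore traverses the entire sequence to compute one gradient. Practical methods use short windows instead, and one would like to know how cheaply they can reach a stationary point of the full objective.

Existing analyses answer parts of this question. Random truncation gives unbiased gradients (Tallec and Ollivier, 2017). Adaptive truncation gives squared gradient norm $O(N^{-1/2})$ after $N$ updates, provided the relative bias stays bounded below one (Aicher et al., 2019). For networks that forget their initial state, Schiller and Müller (2026) bound the error of two-sided windows and obtain stationarity up to a floor set by the window length. Wang et al. (2024) prove asymptotic convergence of an augmented Lagrangian method for ReLU networks.

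Our starting point is FPP (Nath et al., 2020), which adapts the auxiliary coordinates of Carreira-Perpiñán and Wang (2014) to RNNs. Its main theorem states an $O(1/N)$ rate to stationarity of a penalized objective on a fixed buffer. A second theorem recovers stationary points of the RNN objective as $\lambda\to\infty$, without a rate. The first result needs a correction, because it omits a variance term (Section 4). Variance reduction (Fang et al., 2018; Li et al., 2021) restores that rate, with complexity $O(n+\sqrt n\,D\Delta/\varepsilon^2)$. However, the smoothness constant $D$ of the summands is at least $\lambda$, so this bound diverges in the limit that recovers the RNN.

We prove an $O(1/N)$ rate that survives this limit, in a stronger measure of stationarity. We then show that its dependence on the buffer length, the memory length and the accuracy is optimal. To our knowledge, these are the first matching bounds for this problem.

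## 2 Problem Setting and Background

The buffer holds observations $\mathbf o_1,\dots,\mathbf o_n$ and targets $\mathbf y_1,\dots,\mathbf y_n$. The weights $\theta=(\mathbf W,\boldsymbol\beta)$ lie in a closed convex set $\Theta$, possibly the whole space. Write
$$f_i(\theta,s)=f_{\mathbf W}(s,\mathbf o_i),\qquad c_i(\theta,s)=\ell_{\boldsymbol\beta}(f_{\mathbf W}(s,\mathbf o_i);\mathbf y_i)$$
for the state update and the loss at step $i$. The start state is either fixed or included in $\theta$. Thus $f_1$ and $c_1$ ignore their second argument, and we set $s_0=\bar s_0=0$. The *rollout* is $\bar s_i(\theta)=f_i(\theta,\bar s_{i-1}(\theta))$. The RNN objective and the FPP objective, with free states $S=(s_1,\dots,s_n)$, are
$$E(\theta)=\frac1n\sum_{i=1}^n c_i(\theta,\bar s_{i-1}(\theta)),\qquad 
L_\lambda(\theta,S)=\frac1n\sum_{i=1}^n\Big[c_i(\theta,s_{i-1})+\frac\lambda2\|s_i-f_i(\theta,s_{i-1})\|^2\Big].\tag{1}$$
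We are given $\theta_0\in\Theta$ and $\Delta>0$ with $E(\theta_0)-\inf_\Theta E\le\Delta$.

We measure computation in *queries*. A query $(i,\theta,s,v)$ returns $f_i(\theta,s)$, $c_i(\theta,s)$, and the gradient of $c_i+\langle v,f_i\rangle$ at $(\theta,s)$. It is one forward and one backward step, the unit of work in both BPTT and FPP.

**Assumption 1.** The functions $f_i,c_i$ are twice continuously differentiable. There are $\kappa\ge1$ and an integer $1\le\tau\le n$ such that, for every $\theta\in\Theta$:

1. The first and second derivatives of $f_i$ and $c_i$ have operator norm at most $\kappa$ at every $(\theta,s)$ with $\|s-\bar s_{i-1}(\theta)\|\le1$.
2. Let $A_i(\theta)=\partial_sf_i(\theta,\bar s_{i-1}(\theta))$. Every product $A_{i+l}\cdots A_{i+1}$ has norm at most $\kappa$ if $l\le\tau$, and at most $1/8$ if $l=\tau$.

For a smooth network with weights in a compact set, as in Nath et al. (2020), this assumption always holds with $\tau=n$ and some $\kappa$, because $A_1=0$. A smaller $\tau$ records that gradients decay sooner. Decay is required only along the rollout, which is weaker than forgetting the initial state. For example, the recurrence $s\mapsto\tanh(3s)$ started at $\pm1$ has $\tau=1$ but retains its sign forever.

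Let $\mathcal N_\Theta$ be the normal cone of $\Theta$. We measure stationarity by
$$\mathcal R_\lambda^2=\operatorname{dist}\big(0,\nabla_\theta L_\lambda+\mathcal N_\Theta(\theta)\big)^2+n\|\nabla_SL_\lambda\|^2,\qquad 
\mathcal R_\infty=\operatorname{dist}\big(0,\nabla E+\mathcal N_\Theta(\theta)\big).$$
These dominate the usual projected-gradient norms. The factor $n$ makes the criterion stricter than that of Nath et al. Without it, bounded states would satisfy $\|\nabla_SL_\lambda\|^2=O(1/n)$ for fixed $\lambda$ before any training.

## 3 A Multilevel Fixed-Point Algorithm for RNNs

We first write the stationarity conditions so that $\lambda$ appears only through $1/\lambda$. Store a multiplier $p_i$ next to each state, and let $Z=(S,P)$. Consider
$$s_i=f_i(\theta,s_{i-1})-p_i/\lambda,\tag{2}$$
$$p_i=\nabla_sc_{i+1}(\theta,s_i)+\partial_sf_{i+1}(\theta,s_i)^\top p_{i+1},\qquad p_n=0,\tag{3}$$
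and define
$$g_i(\theta,Z)=\nabla_\theta c_i(\theta,s_{i-1})+\partial_\theta f_i(\theta,s_{i-1})^\top p_i,\qquad \bar g=\frac1n\sum_i g_i.$$
If $\lambda<\infty$ and (2) holds, differentiating (1) gives
$$\nabla_\theta L_\lambda=\bar g,\qquad n\nabla_{s_i}L_\lambda=-p_i+\nabla_sc_{i+1}+\partial_sf_{i+1}^\top p_{i+1},\tag{4}$$
with the last two terms absent for $i=n$. So (2) and (3) together make the states stationary. For $\lambda=\infty$ they are the two passes of BPTT, and $\bar g=\nabla E$.

We solve this system by a local iteration. Set
$$T=\tau\lceil\log_4(16\kappa)\rceil,\quad \lambda_0=7000\kappa^7\tau^3,\quad H=12000\kappa^8\tau^3,\quad \rho=\frac1{64\kappa^4},\quad r=\frac{\rho}{24\kappa^2\tau^2}.$$
Divide the buffer into consecutive blocks of length $T$, the last possibly shorter. Block $b$ of $\Psi_\theta(Z)$ is computed as follows.

- Its states come from running (2) forward from the stored state at index $\max\{0,(b-2)T\}$, using the stored multipliers.
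- Its multipliers come from running (3) backward from the stored multiplier at index $\min\{n,(b+1)T\}$, using the stored states.

Overlapping windows of states and multipliers are familiar from Schwarz methods in optimal control (Na et al., 2020). We will show that $\Psi_\theta$ is a contraction near the rollout for every $\lambda\in[\lambda_0,\infty]$.

Applying $\Psi_\theta$ to the whole buffer after each weight update would be too expensive, so we sample its effect. Let $Z$ be the buffer stored at earlier weights $\phi$, and define
$$d_{i,0}(\theta)=g_i(\theta,Z)-g_i(\phi,Z),\qquad d_{i,j}(\theta)=g_i(\theta,\Psi_\theta^jZ)-g_i(\theta,\Psi_\theta^{j-1}Z)\quad(j\ge1).\tag{5}$$
These corrections telescope, and $d_{i,j}$ depends on only $O(j+1)$ blocks near $i$. A *sample* is an independent pair $(I,J)$, with $I$ uniform on $\{1,\dots,n\}$ and $\Pr(J=j)=2^{-j-1}$ for $j\ge0$.

Random telescoping follows Rhee and Glynn (2015), and Hu et al. (2024) combine it with variance reduction. We use the normalized steps of Fang et al. (2018) and the recursive momentum of Cutkosky and Orabona (2019). One difficulty remains: the size of $d_{i,j}$ decays with $j$, but its Lipschitz constant need not. We therefore give each level its own forgetting rate $\gamma_j$. This makes the errors summable over levels and avoids a logarithmic loss.

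---

**Algorithm 1** Multilevel Fixed Point Propagation

**Parameters:** $m=\lceil n/\tau\rceil$, $\ \eta=\min\{\varepsilon/(H\sqrt m),\,r/m\}$, $\ \gamma_j=\min\{1,4^j/m\}$, $\ \Delta_\lambda=\Delta+\tau^2/\lambda$.

**Subroutine** $\mathrm{Solve}(\theta)$: start from the rollout with $P=0$, and apply $\Psi_\theta$ a total of $k$ times, where $k$ is the least integer with $4^{-k}\le\min\{\tau^2m\eta,\ \varepsilon/\tau\}$.

1. Set $\theta\leftarrow\theta_0$ and $Z\leftarrow\mathrm{Solve}(\theta_0)$.
2. Repeat for $\lceil\Delta_\lambda/(m\eta\varepsilon)\rceil$ rounds:
   - Set $\phi\leftarrow\theta$ and compute $\bar g(\phi,Z)$.
   - Draw $m$ samples. For each $j$, let $v_j$ be the sample average of $2^{j+1}\mathbf 1\{J=j\}\,d_{I,j}(\phi)$.
   - Repeat $m$ times:
     - Set $\hat g\leftarrow\bar g(\phi,Z)+\sum_jv_j$.
     - Let $\theta'$ minimize $\langle\hat g,\theta'\rangle$ over $\theta'\in\Theta$ with $\|\theta'-\theta\|\le\eta$. Record $\theta$ and its slope $\zeta=\langle\hat g,\theta-\theta'\rangle/\eta$.
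     - Draw a fresh sample and, for each $j$, set
     $$v_j\leftarrow(1-\gamma_j)v_j+2^{j+1}\mathbf 1\{J=j\}\big[d_{I,j}(\theta')-(1-\gamma_j)d_{I,j}(\theta)\big].$$
     - Set $\theta\leftarrow\theta'$.
   - Update the buffer: $Z\leftarrow\Psi_\theta(Z)$.
3. Choose $\theta_R$ uniformly among the recorded iterates whose slope is at most twice the average slope.
4. Return $\hat\theta=\Pi_\Theta\big(\theta_R-\bar g(\theta_R,\mathrm{Solve}(\theta_R))/H\big)$, where $\Pi_\Theta$ is the projection onto $\Theta$. Also return the states $\hat S$ obtained by running (2) at $\hat\theta$ from index $0$, with the multipliers of $\mathrm{Solve}(\hat\theta)$.

---

Only finitely many $v_j$ are nonzero at any time. A weight update costs $O(\tau)$ queries in expectation, and the buffer is refreshed once every $m$ updates.

## 4 Convergence Results

We give an upper bound and a matching lower bound. Both are proved in Appendix A.

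We first explain why FPP has to be modified. Theorem 1 of Nath et al. (2020) uses single-sample gradients with the constant stepsize $1/(2D)$, where $D$ is a Lipschitz constant of $\nabla L_\lambda$. Take $n=2$, $\lambda=1$, $f_{\mathbf W}\equiv0$, $\ell_\beta(s;y)=(\beta-y)^2/2$ and targets $\pm1$, so that $D=1$. Start at $\beta=1$ and $S=0$. The update is $\beta\leftarrow(\beta\pm1)/2$ with a fair random sign. Hence $\mathbb E\|\nabla L_\lambda\|^2=\mathbb E\beta^2\ge1/4$ at every step. The bound of Ghadimi et al. (2016), on which that theorem rests, has a variance term that accounts for this floor.

### 4.1 Convergence on a Fixed Buffer, Uniformly in the Penalty

**Theorem 1.** *Under Assumption 1, there is a constant $C$ depending only on $\kappa$ such that, for all $\varepsilon>0$ and all $\lambda\in[\lambda_0,\infty]$, the output of Algorithm 1 satisfies $\mathbb E\,\mathcal R_\lambda^2\le C\varepsilon^2$. The expected number of queries is at most*
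$$C\left(\frac{\sqrt n\,\tau^{7/2}\Delta_\lambda}{\varepsilon^2}+\frac{n\tau^2\Delta_\lambda}{\varepsilon}+n\log\Big(2+\frac\tau\varepsilon\Big)\right),\qquad \Delta_\lambda=\Delta+\frac{\tau^2}{\lambda}.\tag{6}$$

The first term dominates as $\varepsilon\to0$. So for every sufficiently large expected budget $N$, with a threshold independent of $\lambda$, a suitable $\varepsilon$ gives
$$\mathbb E\,\mathcal R_\lambda^2=O\!\left(\frac{\sqrt n\,\tau^{7/2}\Delta_\lambda}{N}\right).$$
At $\lambda=\infty$ this is a rate for the RNN objective itself. By comparison, gradient descent with full BPTT has the bound $O(n\tau^3\Delta/\varepsilon^2)$, since $\nabla E$ is $H$-Lipschitz (Lemma 3).

The proof shows that eliminating the states leaves an objective whose smoothness does not grow with $\lambda$. Chen et al. (2023) exploit the analogous fact in bilevel optimization.

### 4.2 The Cost of Recovering RNN Solutions

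The next theorem covers every algorithm that accesses the network through queries. The algorithm may use any auxiliary variables, any query points, and unlimited computation between queries.

**Theorem 2.** *There are absolute constants $\kappa_0,c>0$ with the following property. Suppose that $n\ge512$, $4\le\tau\le n$, $0<\Delta\le\sqrt{n/\tau^3}$, and*
$$0<\varepsilon^2\le c\min\{\tau^3/n,\ \tau^{7/2}\Delta/\sqrt n\}.$$
*Then there is a distribution over unconstrained problems, each satisfying Assumption 1 with $(\kappa_0,\tau)$ and $E(0)-\inf E\le\Delta$, on which every randomized algorithm that makes at most*
$$c\sqrt n\,\tau^{7/2}\Delta/\varepsilon^2$$
*queries returns a point with $\|\nabla E\|>\varepsilon$ with probability at least $9/10$.*

As is usual for such bounds, the dimension of the hard problems depends on the parameters. Markov's inequality turns Theorem 1 into a fixed-budget guarantee with success probability $1/2$. Hence, for fixed $\kappa\ge\kappa_0$, for $n,\tau,\Delta$ as above, and for all sufficiently small $\varepsilon$, the query complexity of RNN training is
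$$\Theta\big(\sqrt n\,\tau^{7/2}\Delta/\varepsilon^2\big).$$

The closest earlier lower bound is that of Peng et al. (2026). It gives $\Omega(\sqrt n\,H\Delta/\varepsilon^2)$ for sums of $n$ functions that are each $H$-smooth and can each be evaluated in one call. Theorem 2 is larger by a factor of order $\sqrt\tau$.

We borrow their chain of gated, weakly hidden directions, which builds on Carmon et al. (2020), and add a cutoff in the style of Arjevani et al. (2023). We then place each piece of a hidden direction behind order $\tau$ random rotations, one per time step. Relaying information along a path also underlies lower bounds in decentralized optimization (Scaman et al., 2017).

## 5 Conclusion

Storing multipliers alongside explicit states gives an $O(1/N)$ rate that holds uniformly for large penalties and for the untruncated RNN objective. For long buffers and high accuracy, no method built from one-step forward and backward evaluations has a better worst-case rate on that objective.

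Some cases remain open. Theorem 1 does not cover $\lambda<\lambda_0$, where generic variance reduction still applies, or a sliding buffer. Theorem 2 requires $n\ge\Delta^2\tau^3$ and does not cover oracles that return a full Jacobian in one call. We have not optimized the dependence on $\kappa$ or evaluated the algorithm empirically.

# A Full Proofs

## A.1 Convergence on a Fixed Buffer

Throughout this subsection, $\lambda\in[\lambda_0,\infty]$, and $C$ denotes constants depending only on $\kappa$. We begin by showing that gradient decay survives small perturbations.

**Lemma 1.** *Fix $\phi\in\Theta$, and suppose $\|B_i-A_i(\phi)\|\le1/(16\kappa^2\tau)$. If $\delta_i=B_i\delta_{i-1}+u_i$ and $\|u_i\|\le u$ for $i>a$, then*
$$\|\delta_i\|\le2\kappa\,4^{-\lfloor|i-a|/\tau\rfloor}\|\delta_a\|+3\kappa\tau u.\tag{7}$$
*The same bound holds for the backward recursion $\delta_i=B_{i+1}^\top\delta_{i+1}+u_i$ with $i<a$.*

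*Proof.* Expand a product of at most $\tau$ consecutive $B_i$ around the corresponding product of the $A_i$. A term with $q$ perturbation factors contains at most $q+1$ products of consecutive $A_i$, each of norm at most $\kappa$. The two products therefore differ by at most
$$\kappa\big[(1+\tfrac1{16\kappa\tau})^\tau-1\big]\le\tfrac18.$$
Thus a product of $l$ consecutive $B_i$ has norm at most $2\kappa4^{-\lfloor l/\tau\rfloor}$. These bounds sum over $l\ge0$ to at most $3\kappa\tau$. Unrolling either recursion gives (7). $\square$

When $|i-a|\ge T$, the coefficient of $\|\delta_a\|$ in (7) is at most $1/8$. Applying (7) to $D\bar s_i=A_iD\bar s_{i-1}+\partial_\theta f_i$ shows that $\bar s_i$ is $3\kappa^2\tau$-Lipschitz on $\Theta$. In particular,
$$\|\bar s_i(\theta)-\bar s_i(\phi)\|\le\rho/(8\tau)\quad\text{whenever }\|\theta-\phi\|\le r.\tag{8}$$
Define
$$\mathcal Z(\phi)=\big\{Z:\ \|s_i-\bar s_i(\phi)\|\le\rho/\tau\text{ and }\|p_i\|\le4\kappa^2\tau\text{ for all }i,\ p_n=0\big\},$$
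$$\|Z\|=\max_i\max\Big\{\|s_i\|,\ \frac{\|p_i\|}{288\kappa^5\tau^2}\Big\}.$$

**Lemma 2.** *Let $\theta,\theta'\in\Theta$ be within distance $r$ of $\phi\in\Theta$, and let $Z,Z'\in\mathcal Z(\phi)$. Then $\Psi_\theta Z\in\mathcal Z(\phi)\cap\mathcal Z(\theta)$, and*
$$\|\Psi_\theta Z-\Psi_{\theta'}Z'\|\le\tfrac14\|Z-Z'\|+3\kappa^2\tau\|\theta-\theta'\|,\tag{9}$$
$$\|g_i(\theta,Z)-g_i(\theta',Z')\|\le300\kappa^6\tau^2\big(\|Z-Z'\|+\|\theta-\theta'\|\big).\tag{10}$$
*The statements about the states of $\Psi_\theta Z$ also hold if (2) is run from index $0$ through the whole buffer.*

*Proof.* Consider the convex set
$$\mathcal U_i=\{(\vartheta,s):\vartheta\in\Theta,\ \|\vartheta-\phi\|\le r,\ \|s-\bar s_{i-1}(\phi)\|\le3\kappa\rho/\tau\}.$$
By (8), the derivative bounds of Assumption 1 hold on $\mathcal U_i$. On this set, $\partial_sf_i$ is within $\kappa(r+3\kappa\rho/\tau)\le1/(16\kappa^2\tau)$ of $A_i(\phi)$. So Lemma 1 applies to these Jacobians and to their averages along segments. Every value retained by $\Psi$ either lies at least $T$ steps from the start of its run, or comes from a run started at $s_0=0$ or $p_n=0$.

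*Range.* In a forward run, let $\delta_i$ be the deviation from $\bar s_i(\phi)$. While the run stays in the sets $\mathcal U_i$, the deviations satisfy the recursion of Lemma 1, with averaged Jacobians and $u=\kappa r+4\kappa^2\tau/\lambda$. Our constants give $3\kappa\tau u\le\rho/(4\tau)$. By induction,
$$\|\delta_i\|\le2\kappa\rho/\tau+\rho/(4\tau)\le3\kappa\rho/\tau,$$
so the run never leaves these sets. Retained states satisfy $\|\delta_i\|\le3\rho/(8\tau)$. By (8), they are also within $\rho/(2\tau)$ of $\bar s_i(\theta)$.

For a backward run, apply (7) with $u=\kappa$. All multipliers along the run have norm at most $11\kappa^3\tau$. Retained multipliers have norm at most $\kappa^2\tau/2+3\kappa^2\tau\le4\kappa^2\tau$. This proves the inclusion.

*Differences.* Put $\delta_\theta=\|\theta-\theta'\|$, $\delta_s=\max_i\|s_i-s_i'\|$ and $\delta_p=\max_i\|p_i-p_i'\|$. The difference of two forward runs obeys (7) with $u=\kappa\delta_\theta+\delta_p/\lambda$. Since $864\kappa^6\tau^3/\lambda\le1/8$, retained states differ by at most
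$$\delta_s/8+3\kappa\tau\delta_p/\lambda+3\kappa^2\tau\delta_\theta\le\tfrac14\|Z-Z'\|+3\kappa^2\tau\delta_\theta.$$
The difference of two backward runs obeys (7) with $u=\kappa(1+11\kappa^3\tau)(\delta_\theta+\delta_s)$. Retained multipliers therefore differ by at most $\delta_p/8+36\kappa^5\tau^2(\delta_\theta+\delta_s)$. Dividing by $288\kappa^5\tau^2$ completes (9).

Finally, the left side of (10) is at most $\kappa(1+4\kappa^2\tau)(\delta_\theta+\delta_s)+\kappa\delta_p$, which implies (10). $\square$

We can now eliminate the states.

**Lemma 3.** *For each $\theta\in\Theta$, the map $\Psi_\theta$ has a unique fixed point $Z^*(\theta)=(S^*,P^*)$ in $\mathcal Z(\theta)$. It solves (2) and (3), is $4\kappa^2\tau$-Lipschitz in $\theta$, and belongs to $\mathcal Z(\phi)$ whenever $\phi\in\Theta$ and $\|\theta-\phi\|\le r$.*

*Let $G(\theta)=\bar g(\theta,Z^*(\theta))$, $E_\lambda(\theta)=L_\lambda(\theta,S^*(\theta))$ and $E_\infty=E$. Then $G$ is $H$-Lipschitz on $\Theta$, and for $\theta,\theta'\in\Theta$,*
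$$E_\lambda(\theta')\le E_\lambda(\theta)+\langle G(\theta),\theta'-\theta\rangle+\tfrac H2\|\theta'-\theta\|^2,\qquad |E_\lambda(\theta)-E(\theta)|\le C\tau^2/\lambda.\tag{11}$$

*Proof.* Existence and uniqueness follow from Lemma 2 and the contraction mapping theorem. If $\|\theta-\phi\|\le r$, then $\Psi_\theta$ also has a fixed point in $\mathcal Z(\phi)$. That point lies in $\mathcal Z(\theta)$ by Lemma 2, so it equals $Z^*(\theta)$. Now (9) and (10) give the two Lipschitz bounds for nearby weights, and convexity extends them to $\Theta$.

Induction over the blocks from left to right shows that $S^*$ solves (2) given $P^*$. Induction from right to left shows that $P^*$ solves (3) given $S^*$.

For finite $\lambda$, the function $E_\lambda$ is Lipschitz along any segment in $\Theta$. By (4), $\nabla_SL_\lambda$ vanishes at $S^*$. So the derivative of $E_\lambda$ along the segment is, almost everywhere, the inner product of $G$ with the direction. For $\lambda=\infty$ we have $G=\nabla E$. Integration gives the first inequality in (11).

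For the second, (7) with $u=4\kappa^2\tau/\lambda$ gives $\|s_i^*-\bar s_i(\theta)\|\le12\kappa^3\tau^2/\lambda$, which bounds the change in each loss. Each penalty term equals $\|p_i^*\|^2/(2\lambda)\le8\kappa^4\tau^2/\lambda$. $\square$

**Lemma 4.** *At every weight update of Algorithm 1, $\mathbb E\|\hat g-G(\theta)\|^2\le100H^2\eta^2m\le100\varepsilon^2$.*

*Proof.* We first show that each round begins with
$$Z\in\mathcal Z(\phi),\qquad\|Z-Z^*(\phi)\|\le4\kappa^2\tau m\eta.\tag{12}$$
The starting point of $\mathrm{Solve}(\theta)$ is within $1/\tau$ of $Z^*(\theta)$, so
$$\|\mathrm{Solve}(\theta)-Z^*(\theta)\|\le\min\{\tau m\eta,\ \varepsilon/\tau^2\}.\tag{13}$$
This gives (12) in the first round. Within a round, $\|\theta-\phi\|\le m\eta\le r$, and hence $\|Z-Z^*(\theta)\|\le8\kappa^2\tau m\eta$. By Lemma 2, the buffer update restores (12).

Now fix a round and consider weights within $m\eta$ of $\phi$. By (9), the map $\theta\mapsto\Psi_\theta^jZ$ is $4\kappa^2\tau$-Lipschitz, and
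$$\|\Psi_\theta^jZ-Z^*(\theta)\|\le4^{-j}\cdot8\kappa^2\tau m\eta.$$
Together with (10), this yields
$$\|d_{i,j}(\theta)-d_{i,j}(\theta')\|\le H\|\theta-\theta'\|,\qquad\|d_{i,j}(\theta)\|\le H4^{-j}m\eta.\tag{14}$$
It also yields $G(\theta)=\bar g(\phi,Z)+\sum_j\bar d_j(\theta)$, where $\bar d_j=\frac1n\sum_id_{i,j}$.

Let $e_j=v_j-\bar d_j(\theta)$ and $V_j=8\cdot2^{-j}H^2\eta^2m$. We claim that $\mathbb E\|e_j\|^2\le V_j$ throughout the round. Initially $v_j$ is an average of $m$ independent unbiased estimates, so
$$\mathbb E\|e_j\|^2\le2^{j+1}(H4^{-j}m\eta)^2/m\le V_j.$$

Consider the square bracket in the update of $v_j$. If $\gamma_j<1$, then (14) bounds its norm by $H\eta+\gamma_jH4^{-j}m\eta=2H\eta$. If $\gamma_j=1$, its norm is at most $H4^{-j}m\eta$, and $4^{-j}m\le1$. In both cases its squared norm is at most $4\gamma_j4^{-j}H^2\eta^2m$.

The random term $X_j$ added to $v_j$ therefore satisfies $\mathbb E[\|X_j\|^2\mid\text{past}]\le\gamma_jV_j$. Since $\theta'$ is chosen before the sample, the new error is
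$$(1-\gamma_j)e_j+X_j-\mathbb E[X_j\mid\text{past}].$$
Its second moment is at most $(1-\gamma_j)^2V_j+\gamma_jV_j\le V_j$, which proves the claim. Minkowski's inequality and $\sum_j\sqrt{V_j}\le10H\eta\sqrt m$ finish the proof. $\square$

**Theorem 1 (restated).** *Algorithm 1 achieves $\mathbb E\,\mathcal R_\lambda^2\le C\varepsilon^2$ with expected cost at most (6).*

*Proof.* Index the $M$ weight updates by $t=0,\dots,M-1$, and note that $M\eta\ge\Delta_\lambda/\varepsilon$. Let $\epsilon_t=\|\hat g_t-G(\theta_t)\|$ and $\bar\epsilon^2=\frac1M\sum_t\epsilon_t^2$. By (11),
$$E_\lambda(\theta_{t+1})\le E_\lambda(\theta_t)-\eta\zeta_t+\eta\epsilon_t+H\eta^2/2,$$
and the initial gap of $E_\lambda$ is at most $C\Delta_\lambda$. Summing shows that the average slope satisfies $\bar\zeta\le C\varepsilon+\bar\epsilon$.

Let $\theta_t^+=\Pi_\Theta(\theta_t-G(\theta_t)/H)$ and $\omega_t=H\|\theta_t-\theta_t^+\|$. Suppose $\omega_t>H\eta$, and let $u$ be the unit vector along $\theta_t-\theta_t^+$. Then $\theta_t-\eta u\in\Theta$, and the projection inequality gives $\langle G(\theta_t),u\rangle\ge\omega_t$. Hence $\zeta_t\ge\omega_t-\epsilon_t$. So in all cases
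$$\omega_t\le H\eta+\zeta_t+\epsilon_t.$$
The slopes are nonnegative, so at least half the iterates are eligible in step 3. By Lemma 4,
$$\mathbb E\,\omega_R^2\le3\big(\varepsilon^2+4\,\mathbb E\bar\zeta^2+2\,\mathbb E\bar\epsilon^2\big)\le C\varepsilon^2.$$

By (10) and (13), the gradient $\tilde g$ used in step 4 is within $C\varepsilon$ of $G(\theta_R)$. Thus $H\|\hat\theta-\theta_R\|\le\omega_R+C\varepsilon$. Since $H(\theta_R-\hat\theta)-\tilde g\in\mathcal N_\Theta(\hat\theta)$ and $G$ is $H$-Lipschitz,
$$\operatorname{dist}\big(0,G(\hat\theta)+\mathcal N_\Theta(\hat\theta)\big)\le2\omega_R+C\varepsilon.$$
This proves the accuracy claim for $\lambda=\infty$.

For finite $\lambda$, let $\hat P$ be the multipliers used to compute $\hat S$. By Lemma 2 and (13), the pair $(\hat S,\hat P)$ lies in $\mathcal Z(\hat\theta)$, within $\varepsilon/\tau^2$ of $Z^*(\hat\theta)$. It satisfies (2) exactly, so (4) applies. The right sides of (4) are $C\tau^2$-Lipschitz in $Z$ on $\mathcal Z(\hat\theta)$, and at $Z^*(\hat\theta)$ they equal $G(\hat\theta)$ and $0$. Therefore
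$$\|\nabla_\theta L_\lambda-G(\hat\theta)\|\le C\varepsilon,\qquad n\|\nabla_SL_\lambda\|^2=\frac1n\sum_i\|n\nabla_{s_i}L_\lambda\|^2\le C\varepsilon^2.$$

It remains to count queries. Block $b$ of $\Psi_\theta Z$ costs at most $4T$ queries and reads only blocks $b-2,\dots,b+1$. The function $g_i$ reads at most two adjacent blocks. Evaluating $d_{i,j}$ therefore requires at most $3j+2$ blocks from each of $j$ iterations, at cost $C(j+1)^2\tau$. Since $\mathbb E(J+1)^2=6$, each sample costs $C\tau$ in expectation.

A full application of $\Psi$ costs at most $4n$, and $m\tau\le2n$, so a round costs $Cn$ in expectation. The number of rounds is at most
$$1+\frac{H\Delta_\lambda}{\sqrt m\,\varepsilon^2}+\frac{\Delta_\lambda}{r\varepsilon}.$$
Finally, $\tau^2m\eta\ge\min\{1,\varepsilon/\tau\}/C$, so the three calls to Solve cost $Cn\log(2+\tau/\varepsilon)$. Using $n/\sqrt m\le\sqrt{n\tau}$ gives (6). $\square$

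## A.2 Optimality of the Rate

Notation in this subsection is local, and $C$ denotes absolute constants. Set
$$h=\max\{1,\lfloor\tau/512\rfloor\},\qquad m=\lfloor n/(4h)\rfloor,\qquad\nu=mh/n.$$
Then $\tau/1024\le h\le\tau/4$, $m\ge128$, and $1/8\le\nu\le1/4$. We first construct a hard function with $K$ stages, and then realize it as an RNN objective.

Write $x=(x_1,\dots,x_K)$, with $x_t=(x_{t,1},\dots,x_{t,m})$ and $x_{t,b}\in\mathbb R^d$. Given unit vectors $\xi_{t,b}\in\mathbb R^d$, let
$$\sigma_t=\sqrt{1+\|x_t\|^2},\qquad q_{t,b}=\frac{\sqrt m\,\langle\xi_{t,b},x_{t,b}\rangle}{\sigma_t},\qquad q_t=\frac1m\sum_bq_{t,b}=\frac{\langle u_t,x_t\rangle}{\sigma_t},$$
where $u_t=m^{-1/2}(\xi_{t,1},\dots,\xi_{t,m})$ is a unit vector. Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $a_0=1$, $a_t=\Gamma(q_t)$ and $\chi_t=1-\Gamma(\sum_{l\ge t}a_l)$. Define
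$$F=\sum_{t=1}^K\Big[\frac{\sigma_t}4-a_{t-1}(1+q_t)\Big],\qquad F_b=F-\sum_{t=1}^K\chi_t\,a_{t-1}(q_{t,b}-q_t).$$
Then $F=\frac1m\sum_bF_b$.

**Lemma 5.** *We have $F(0)-\inf F\le2K$, $\ \|\nabla F_b\|\le C(\sqrt K+\sqrt m)$ and $\|\nabla^2F_b\|\le C\sqrt m$. If $q_K(x)\le1/4$, then $\|\nabla F(x)\|\ge1/32$.*

*Proof.* The gap bound follows from $F(0)=K/4-1$ and $F\ge K/4-2K$.

The map $x_t\mapsto x_t/\sigma_t$ and its first two derivatives are bounded independently of the dimension. Each summand of $F$ involves only $x_{t-1}$ and $x_t$, so $\|\nabla F\|\le C\sqrt K$ and $\|\nabla^2F\|\le C$.

Since $\Gamma\ge0$ has bounded second derivative, $(\Gamma')^2\le C\Gamma$, and so $\|\nabla a_t\|^2\le Ca_t$. The function $\varphi_t=a_{t-1}(q_{t,b}-q_t)$ thus satisfies
$$|\varphi_t|\le C\sqrt m\,a_{t-1},\qquad\|\nabla\varphi_t\|\le C\sqrt{ma_{t-1}},\qquad\|\nabla^2\varphi_t\|\le C\sqrt m.$$
At a given point, let $\mathcal I=\{t:\sum_{l\ge t}a_l<1/2\}$. Outside $\mathcal I$, the function $\chi_t$ and its derivatives vanish. The set $\mathcal I$ is a final segment of the indices, so $\sum_{t\in\mathcal I}a_{t-1}\le3/2$. For $t\in\mathcal I$, the first two derivatives of $\chi_t$ are bounded by $C$, because the $a_l$ depend on disjoint variables and $\sum_{l\ge t}\|\nabla a_l\|^2\le C$.

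For a unit vector $v$, Cauchy–Schwarz gives
$$\sum_{t\in\mathcal I}|\langle\nabla\varphi_t,v\rangle|\le C\sqrt m\sum_{t\in\mathcal I}\sqrt{a_{t-1}}\,(\|v_{t-1}\|+\|v_t\|)\le C\sqrt m,$$
where $v_0=0$. Also $\sum_{t\in\mathcal I}|\varphi_t|\le C\sqrt m$, and the block tridiagonal matrix $\sum_t\chi_t\nabla^2\varphi_t$ has norm at most $C\sqrt m$. The product rule now bounds the first two derivatives of $\sum_t\chi_t\varphi_t$ by $C\sqrt m$.

For the last claim, take the first $t$ with $q:=q_t<1/2$, so that $a_{t-1}=1$. Put $z=x_t/\sigma_t$. Since $\Gamma'\ge0$ and $1+q_{t+1}\ge0$, there is $g\ge1$ with
$$\nabla_{x_t}F=\frac z4-\frac g{\sigma_t}(u_t-qz).$$
Consequently,
$$\langle\nabla_{x_t}F,z-u_t\rangle=\frac{\|z\|^2-q}4+\frac g{\sigma_t}\Big[1-q^2-q(1-\|z\|^2)\Big].$$
The bracket is at least $1/4$ if $q\ge0$, and at least $1-\|z\|^2$ if $q<0$. If $\|z\|^2\ge3/4$, the first term is at least $1/16$ and the second is nonnegative. Otherwise $\sigma_t<2$, so the second term is at least $1/8$, while the first is at least $(\|z\|^2-\|z\|)/4\ge-1/16$. In both cases the inner product is at least $1/16$, and $\|z-u_t\|\le2$. $\square$

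We now build the network. For $t\le K$, $b\le m$ and $j\le h$, independently draw Haar-distributed matrices $U_{t,b,j}\in O(d)$ and uniform unit vectors $e_{t,b}\in\mathbb R^d$. Set
$$\xi_{t,b}=(U_{t,b,h}\cdots U_{t,b,1})^\top e_{t,b}.$$
Let $R_{b,j}$ act as $U_{t,b,j}$ on $x_{t,b}$ for every $t$, and as the identity on $x_{t,b'}$ for $b'\ne b$. Put $Q_b=R_{b,h}\cdots R_{b,1}$, and define
$$\mu=\frac{64\varepsilon\sqrt m}{\nu h^2},\qquad K=\Big\lfloor\frac{\Delta\sqrt m}{2\nu h\mu^2}\Big\rfloor=\Big\lfloor\frac{\nu h^3\Delta}{8192\,\varepsilon^2\sqrt m}\Big\rfloor,\qquad\psi_b(x)=\frac{\mu^2}{\sqrt m}F_b(Q_b^\top x/\mu).$$
For small enough $c$, the hypotheses of Theorem 2 give $K\ge1$.

The state is $(x,w)$ with $w\in\mathbb R$, and $\theta$ has the same dimension as $x$. The observation at step $i$ is the index $i$. The buffer consists of $m$ segments, and segment $b$ has four phases of $h$ steps each.

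| Phase | Update at step $j$ of the phase | Loss |
|---|---|---|
| Write | $(x,w)\mapsto(\theta,0)$ if $j=1$, and $(x+\theta,w)$ otherwise | $0$ |
| Carry | $(x,w)\mapsto(R_{b,j}x,w)$ | $0$ |
| Compute | $(x,w)\mapsto(x,w+\psi_b(x))$ | $0$ |
| Read | $(x,w)\mapsto(x,w)$ | $w$ |

Any remaining steps have zero update function and zero loss.

**Lemma 6.** *This network satisfies Assumption 1 with memory $\tau$ and an absolute constant $\kappa_0$, and $E(0)-\inf E\le\Delta$. If $q_K(h\theta/\mu)\le1/4$, then $\|\nabla E(\theta)\|\ge2\varepsilon$.*

*Proof.* During the read phase of segment $b$, we have $w=h\psi_b(hQ_b\theta)$. Hence
$$E(\theta)=\frac{\nu h\mu^2}{\sqrt m}F(h\theta/\mu).$$
The gap and gradient claims follow from Lemma 5 and the choices of $K$ and $\mu$.

The condition $\varepsilon^2\le c\tau^3/n$ gives $\mu\le C/h$. The condition $\Delta\le\sqrt{n/\tau^3}$ gives $\mu^2K/m\le\Delta/(2\nu h\sqrt m)\le C/h^2$. By Lemma 5, $\|\nabla\psi_b\|\le C/h$ and $\|\nabla^2\psi_b\|\le C$, which proves the first part of Assumption 1.

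A product of consecutive state Jacobians is zero if it includes the first step of a segment or a remaining step. This covers every product of $\tau\ge4h$ factors. Any other product has the form $\begin{pmatrix}Q&0\\v^\top&1\end{pmatrix}$, with $Q$ orthogonal and $\|v\|\le h\cdot C/h$. This proves the second part. $\square$

Consider an algorithm that makes $N$ queries, and give its output the index $N+1$. The *probe* of a query to the compute phase of segment $b$, at state $(x,w)$, is $X=Q_b^\top x/\mu$. The probe of the output $\theta$ is $X=h\theta/\mu$. Other queries have no probe.

The *level* of a probe is the largest $t$ with $q_t(X)>1/4$, or $0$ if there is none. Let $T_t$ be the first index whose probe has level at least $t$, with $T_0=0$ and $T_t=\infty$ if there is no such index. The next lemma shows that each stage costs order $n$ queries.

**Lemma 7.** *If $d$ is large enough in terms of $N,K,m,h$, then for every algorithm, with probability at least $9/10$, we have $T_t-T_{t-1}>mh/64$ for all $t\ge1$ with $T_t<\infty$.*

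*Proof.* Let $\mathcal B_t$ be the event that $T_t<\infty$, the probe at $T_t$ has level exactly $t$, and $T_t-T_{t-1}\le mh/64$. If the conclusion fails at $t$, then $\mathcal B_l$ occurs, where $l$ is the level at index $T_t$. Indeed, $l>t$ forces $T_{l-1}=T_l$. So it suffices to show that $\Pr(\mathcal B_t)\to0$ as $d\to\infty$, uniformly over algorithms. Fix $t$, and condition on the algorithm's random seed and on the matrices and vectors of all other stages.

*A modified run.* Answer compute queries using the function obtained from $F_b$ by replacing $a_l$ with $0$ for all $l\ge t$. At a probe of level below $t$, those $a_l$ have zero value and zero gradient. So the modified run agrees with the real run up to and including the choice of query $T_t$. We work with the modified run from now on.

Rotations preserve the norms in $\sigma_l$. The random data of stage $t$ therefore enter a compute answer only through the term $-a_{t-1}(1+q_{t,b})$. Since
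$$\langle\xi_{t,b},X_{t,b}\rangle=\langle e_{t,b},x_{t,b}\rangle/\mu,$$
this answer does not depend on the matrices of stage $t$. If $t>1$ and $q_{t-1}(X)\le1/4$, it does not depend on $e_{t,b}$ either.

Let $T'$ be the first index whose probe has $q_{t-1}>1/4$, or $N+1$ if there is none. For $t=1$, set $T'=0$. Then $T'$ and the transcript before it are functions of the matrices alone.

*An unqueried carry step hides its segment.* Fix an index $k\le N+1$ and a carry step $(b,j)$, and write $U=U_{t,b,j}$. Let $V_k$ be the span of the inputs to $U$ and the outputs of $U^\top$ in the queries before $k$. Then $\dim V_k\le2N$.

Condition on all the vectors $e_{t,\cdot}$, all the other matrices, and the transcript before $k$. Then $U$ is uniform among the orthogonal matrices with the observed restriction to $V_k$. This follows by induction on the queries. The run accesses $U$ only by applying $U$ or $U^\top$ to vectors determined by the past. By Haar invariance, conditioning on one more such product preserves uniformity among the matrices consistent with all the products.

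If index $k$ has a probe $X$ and is not a query to segment $b$, let $z=X_{t,b}/\sigma_t(X)$. Otherwise let $z=0$. Then $\|z\|\le1$. Moreover, $z$ is determined by the transcript before $k$, because $Q_{b'}$ acts trivially on block $(t,b)$ when $b'\ne b$. We have $\langle\xi_{t,b},z\rangle=\langle\beta,U\alpha\rangle$, where
$$\alpha=U_{t,b,j-1}\cdots U_{t,b,1}z,\qquad\beta=U_{t,b,j+1}^\top\cdots U_{t,b,h}^\top e_{t,b}.$$
If step $(b,j)$ is not queried at any index in $[T',k)$, then $V_k\subseteq V_{T'}$, with $V_0=\{0\}$. Writing $\Pi_V$ for the orthogonal projection onto $V$, we obtain
$$|\langle\xi_{t,b},z\rangle|\le\|\Pi_{UV_{T'}}\beta\|+|\langle\beta,U\Pi_{V_k^\perp}\alpha\rangle|.\tag{15}$$

Given all the matrices, $UV_{T'}$ is fixed and $\beta$ is a uniform unit vector. So the first term on the right has second moment at most $2N/d$. By the conditional law of $U$, the second term has second moment at most $1/(d-2N)$. Markov's inequality and a union bound show that both terms are at most $1/(32\sqrt m)$ for all $(k,b,j)$, except on an event of probability at most
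$$1024\,(N+1)\,m^2h\left(\frac{2N}d+\frac1{d-2N}\right).\tag{16}$$

*Counting segments.* Suppose that $\mathcal B_t$ occurs outside this exceptional event, and take $k=T_t$. The two runs agree through the choice of query $k$, so $T'\ge T_{t-1}$. Hence at most $mh/64$ queries have indices in $[T',k)$.

Call a segment *exposed* if all $h$ of its carry steps are queried in that interval, or if query $k$ belongs to it. At most $m/64+1\le m/32$ segments are exposed. In the sum
$$q_t(X)=\frac1{\sqrt m}\sum_b\frac{\langle\xi_{t,b},X_{t,b}\rangle}{\sigma_t(X)},$$
the exposed segments contribute at most $1/\sqrt{32}$, by Cauchy–Schwarz. By (15), the others contribute at most $1/16$ in total. Thus $q_t(X)<1/4$, which contradicts $\mathcal B_t$. So $\Pr(\mathcal B_t)$ is at most (16), which tends to zero as $d\to\infty$. $\square$

**Theorem 2 (restated).** *Under the stated conditions on $n,\tau,\Delta,\varepsilon$, every algorithm that makes at most $c\sqrt n\,\tau^{7/2}\Delta/\varepsilon^2$ queries to this random network returns a point with $\|\nabla E\|>\varepsilon$ with probability at least $9/10$.*

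*Proof.* Take $N=\lfloor Kmh/128\rfloor$ and choose $d$ as in Lemma 7. An algorithm that makes fewer queries can be padded to exactly $N$. Since $Kmh\ge128$, we have $N+1\le Kmh/64$.

On the event of Lemma 7, a finite $T_K$ would exceed $Kmh/64\ge N+1$, which is impossible. So the output satisfies $q_K(h\theta/\mu)\le1/4$, and Lemma 6 gives $\|\nabla E(\theta)\|\ge2\varepsilon$. Finally, since $K\ge1$,
$$N\ge\frac{Kmh}{256}\ge\frac{\sqrt m\,h^4\Delta}{C\varepsilon^2}\ge c\,\frac{\sqrt n\,\tau^{7/2}\Delta}{\varepsilon^2}$$
for a sufficiently small absolute constant $c$. $\square$
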